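\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}[1]{\mathbb E\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb P\left[#1\right]}
\newcommand{\sd}{\mathsf d}
\newcommand{\be}{\bar\epsilon}
\newcommand{\Nz}{\mathbb N_0}

\title{Single-shot lossy compression: exact and asymptotically sharp mutual information bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large the minimum output entropy of a quantizer can be when the minimal mutual information under the same fidelity constraint is at most $r$ nats. The worst case is over all sources and distortion measures on standard Borel alphabets, and there is no common randomness. Under guaranteed distortion we find the answer exactly for every $r$, together with all finite pairs of values that the two quantities can take. If the distortion threshold may be exceeded with probability $\epsilon\in(0,1)$, the answer as $r\to\infty$ is
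$r+(1-\epsilon)(\ln\frac{r}{1-\epsilon}+1-\gamma)+\kappa h(\epsilon)+O(\frac{\ln r}{r})$,
uniformly in $\epsilon$. Here $\gamma$ is Euler's constant, $h$ is the binary entropy, $\kappa=2$ under conditional excess distortion, and $\kappa=1$ under excess distortion. This lowers the coefficient of the logarithm in the known bounds from $1$ to its optimal value $1-\epsilon$. The upper bounds are nonasymptotic. In the conditional case we also give an exact variational formula for every $r>0$.
\end{abstract}

\section{Introduction}

A \emph{quantizer} replaces a source $X\in\mathcal X$ by a discrete reproduction $Y\in\mathcal Y$, possibly using randomness private to the encoder. Its cost is the entropy $H(Y)$, which is within one bit of the expected length of the best prefix code for $Y$. Its quality is judged by comparing a distortion measure $\sd(X,Y)$ with a threshold $d$.

The least entropy $H$ compatible with a fidelity constraint is the value of a nonconvex problem. The least mutual information $R$ compatible with that constraint is the value of a convex one, and $R\le H$. We look for the best upper bound on $H$ that depends on the source and the distortion measure only through $R$.

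We treat the three constraints studied by Kostina \cite{kostina}. Guaranteed distortion requires $\sd(X,Y)\le d$ almost surely. Conditional excess distortion requires $\Prob{\sd(X,Y)>d\mid X}\le\epsilon$ almost surely. Excess distortion requires $\Prob{\sd(X,Y)>d}\le\epsilon$. Converted to nats, the bounds of \cite[Th.~1, 3, 5]{kostina} are
\begin{align}
H&\le R+\ln\left(1+R/\ln 2\right)+1 &&\text{(guaranteed)},\label{eq:old0}\\
H&\le R+\ln\left(2+R/\ln 2\right)+1+\ln 2 &&\text{(conditional excess, excess)}.\label{eq:oldeps}
\end{align}
Let $\eta_k\triangleq\sum_{j=1}^k 1/j$, with $\eta_0=0$, and put
\begin{align}
\Phi(r)&\triangleq\inf_{s>0}\Big\{(1+s)r+\ln\sum_{k=0}^\infty e^{-(1+s)\eta_k}\Big\},\label{eq:Phi}\\
g_\epsilon(r)&\triangleq(1-\epsilon)\Big(\ln\frac{r}{1-\epsilon}+1-\gamma\Big).\label{eq:g}
\end{align}
For $R<\infty$ and $0<\epsilon<1$ we prove
\begin{align}
H&\le\Phi(R)&&\text{(guaranteed)},\label{eq:new0}\\
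H&\le R+g_\epsilon(R+2)+2h(\epsilon)&&\text{(conditional excess)},\label{eq:newc}\\
H&\le R+g_\epsilon(R+14)+h(\epsilon)&&\text{(excess)}.\label{eq:newe}
\end{align}
For every value of $R$, some source attains \eqref{eq:new0} with equality. Bounds \eqref{eq:newc} and \eqref{eq:newe} are optimal to within $O(R^{-1}\ln R)$ as $R\to\infty$, uniformly in $\epsilon$. Under both excess criteria we also prove $H\le\Phi(R+h(\epsilon))$, which is smaller than \eqref{eq:oldeps} for all $R$ and $\epsilon$. Under conditional excess distortion we reduce the exact worst case at positive rates to a concave maximization over distributions on $(0,1]$. Under excess distortion we do not determine the exact worst case at finite positive rates.

The first bound of the form $H\le R+\ln(R+1)+O(1)$ is due to Posner and Rodemich \cite{pr}, for guaranteed distortion in a metric space. Kostina's proofs build on the random code of Kostina, Polyanskiy and Verd\'u \cite{kpv}, and we use the same code. Under expected distortion, a bound of this form follows from the strong functional representation lemma of Li and El Gamal \cite{leg}. Flamich, Hill, Alajaji and Linder \cite{fhal} obtain a constant gap under expected distortion by replacing mutual information with a different proxy, the functional information.

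The work closest to ours is that of Li \cite[Th.~8, 10]{li}. He shows that the worst-case cost of simulating a channel with mutual information $I$, given common randomness, is $I+\ln I+1-\gamma+O(I^{-1}\ln^2 I)$. Fixing the common randomness turns his upper bound into one for guaranteed distortion, and his example applies there too. The expansion $\Phi(r)=r+\ln r+1-\gamma+o(1)$ of the worst case should therefore be credited to \cite{li}. Our converses use his random subset source and his majorization argument, with a different mixing distribution. What is new under guaranteed distortion is the exact answer at every rate. For $\epsilon>0$, the mutual information bounds that follow from \cite{kostina,leg,li} contain the full term $\ln R$, so \eqref{eq:newc} and \eqref{eq:newe} improve on them by an amount that grows without bound in $R$.

Sections~\ref{sec:g}, \ref{sec:c} and \ref{sec:e} take up the three constraints in turn. Each gives an upper bound and then shows how sharp it is. Technical proofs are in the appendices.

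Information is measured in nats. Alphabets are standard Borel, and $\sd\colon\mathcal X\times\mathcal Y\to[0,\infty)$ is measurable. An \emph{instance} is a choice of alphabets, $P_X$, $\sd$ and $d$. A random variable that is not discrete has infinite entropy. We write $\Nz=\{0,1,\dots\}$, $\be=1-\epsilon$, $\gamma=0.577\ldots$ for Euler's constant, $h(\cdot)$ for the binary entropy and $d(\cdot\|\cdot)$ for the binary relative entropy. We use Gibbs' inequality in the form
\begin{equation}
H(K)\le\E{\ell(K)}+\ln\sum_{k\ge0}e^{-\ell(k)}\label{eq:gibbs}
\end{equation}
for $K\in\Nz$ and $\ell\colon\Nz\to[0,\infty]$ not identically infinite.

\section{Guaranteed distortion}\label{sec:g}

The epsilon-entropy \cite{prr} and its convex proxy are
\begin{align}
H_X(d,0)&\triangleq\inf\{H(\mathsf f(X))\colon \mathsf f\colon\mathcal X\to\mathcal Y,\ \sd(X,\mathsf f(X))\le d\text{ a.s.}\},\\
R_X(d,0)&\triangleq\inf\{I(X;Y)\colon P_{Y|X}\text{ such that }\sd(X,Y)\le d\text{ a.s.}\}.
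\end{align}

\begin{thm}[guaranteed distortion: entropy bound]\label{thm:g}
Every instance with $R_X(d,0)<\infty$ satisfies
\begin{equation}
H_X(d,0)\le\Phi(R_X(d,0)).\label{eq:main}
\end{equation}
For every $r\ge0$ there is an instance with $R_X(d,0)=r$ and $H_X(d,0)=\Phi(r)$.
\end{thm}

The proof rests on three lemmas, which also serve in the later sections. For a random variable $B\in(0,1]$, let $N_B\in\Nz$ be the waiting time defined by
\begin{equation}
\Prob{N_B\ge k\mid B}=(1-B)^k,\qquad k\ge1.
\end{equation}
The logarithmic series gives an identity familiar from inverse binomial sampling:
\begin{equation}
\E{\eta_{N_B}\mid B}=\sum_{j\ge1}\frac{(1-B)^j}{j}=-\ln B.\label{eq:harm}
\end{equation}
A constraint on $\E{-\ln B}$ is thus exactly a moment constraint on $N_B$. The first lemma says that the maximum entropy distribution under this moment constraint is itself the distribution of a waiting time.

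\begin{lemma}[extremal waiting time]\label{lem:Phi}
\begin{enumerate}
\item[(a)] $\Phi$ is continuous and strictly increasing on $[0,\infty)$, $\Phi(0)=0$, and
\begin{equation}
r+\ln r+1-\gamma\le\Phi(r)\le r+\ln(r+e^\gamma)+1-\gamma.\label{eq:Phibounds}
\end{equation}
\item[(b)] If $K\in\Nz$ and $\E{\eta_K}\le r$, then $H(K)\le\Phi(r)$.
\item[(c)] For every $r>0$ there is a random variable $B_r\in(0,1]$ with
\begin{equation}
\E{-\ln B_r}=r,\qquad H(N_{B_r})=\Phi(r),\qquad \E{B_r}\le 8/r.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{apx:Phi}.
\end{proof}

The right side of \eqref{eq:Phibounds} equals $r+\ln(1+e^{-\gamma}r)+1$, so \eqref{eq:main} implies \eqref{eq:old0}. For a numerical illustration, $\Phi(1)\approx2.09$, where \eqref{eq:old0} gives $2.89$.

Let $\mathcal B_d(x)\triangleq\{y\colon\sd(x,y)\le d\}$. For a distribution $Q$ on $\mathcal Y$, put $p_Q(x)\triangleq Q(\mathcal B_d(x))$. We call $x\mapsto P_{Y|X=x}(\mathcal B_d(x))$ the \emph{success profile} of the kernel $P_{Y|X}$. The second lemma collects the tools that we take from \cite{kostina,kpv}.

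\begin{lemma}[success profiles]\label{lem:tools}
Let $a\colon\mathcal X\to[0,1]$ be measurable.
\begin{enumerate}
\item[(a)] A kernel with success profile $a$ and output distribution $Q$ has $I(X;Y)\ge\E{d(a(X)\|p_Q(X))}$.
\item[(b)] For any $Q$ that makes this expectation finite, some kernel with success profile a.e.\ equal to $a$ has $I(X;Y)\le\E{d(a(X)\|p_Q(X))}$.
\item[(c)] Suppose that $a(X)=0$ a.s.\ on $\{p_Q(X)=0\}$, and let $K\in\Nz$ satisfy
\begin{equation}
\Prob{K\ge k}=\E{a(X)(1-p_Q(X))^k},\qquad k\ge1.\label{eq:Klaw}
\end{equation}
Then some quantizer has success profile at least $a$ a.e.\ and output entropy at most $H(K)$. If $a\equiv1$, it is deterministic.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{apx:tools}.
\end{proof}

The converses use the following instance from \cite[proof of Th.~10]{li}, which we call the \emph{subset source driven by $B$}. Given $B$, the random set $X\subseteq\Nz$ contains each integer independently with probability $B$. We take $\mathcal Y=\Nz$, $\sd(x,y)=1\{y\notin x\}$ and $d=0$, so the quantizer has to name an element of $X$. Here $p_Q(X)=Q(X)$, and $\min X$ is distributed as $N_B$. For every finite $\mathcal A\subset\Nz$,
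\begin{equation}
\Prob{X\cap\mathcal A=\emptyset}=\Prob{N_B\ge|\mathcal A|}.\label{eq:miss}
\end{equation}

\begin{lemma}[subset source]\label{lem:subset}
\begin{enumerate}
\item[(a)] Let $X$ be the subset source driven by $B$, where $\E{-\ln B}<\infty$. Let $\varphi$ be continuous and nonincreasing on $(0,1]$, with $0\le\varphi(b)\le-\ln b$. Then $\inf_Q\E{\varphi(Q(X))}\le\E{\varphi(B)}$, where the infimum is over $Q$ with $Q(X)>0$ a.s.
\item[(b)] If $Y,K\in\Nz$ satisfy $\Prob{Y\notin\mathcal A}\ge\Prob{K\ge|\mathcal A|}$ for every finite nonempty $\mathcal A\subset\Nz$, then $H(Y)\ge H(K)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{apx:subset}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:g}]
Lemma~\ref{lem:tools}(a),(b) with $a\equiv1$ gives the formula of \cite[Th.~2]{kostina},
\begin{equation}
R_X(d,0)=\inf_Q\E{-\ln p_Q(X)}.\label{eq:Rplus}
\end{equation}
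Take any $Q$ for which the expectation is finite, and put $B=p_Q(X)$. By Lemma~\ref{lem:tools}(c), then \eqref{eq:harm} and Lemma~\ref{lem:Phi}(b),
\begin{equation}
H_X(d,0)\le H(N_B)\le\Phi(\E{-\ln B}).
\end{equation}
Taking the infimum over $Q$ and using the continuity of $\Phi$ proves \eqref{eq:main}.

For $r=0$, a constant source with zero distortion gives equality. For $r>0$, let $X$ be the subset source driven by $B_r$. Lemma~\ref{lem:subset}(a) and \eqref{eq:Rplus} give $R_X(d,0)\le r$. A feasible output satisfies $Y\in X$ a.s., so $\Prob{Y\notin\mathcal A}\ge\Prob{X\cap\mathcal A=\emptyset}$. By \eqref{eq:miss} and Lemma~\ref{lem:subset}(b), $H_X(d,0)\ge H(N_{B_r})=\Phi(r)$. Since $\Phi$ is strictly increasing, \eqref{eq:main} forces equality in both bounds.
\end{proof}

The next result shows that $R\le H\le\Phi(R)$ is the only relation between the two quantities. It also shows that \eqref{eq:main} cannot be improved by assuming finite alphabets or a metric.

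\begin{thm}[guaranteed distortion: joint range]\label{thm:range}
As the instance varies subject to $R_X(d,0)<\infty$, the pair $(R_X(d,0),H_X(d,0))$ ranges over exactly
\begin{equation}
\{(r,t)\colon 0\le r\le t\le\Phi(r)\}.
\end{equation}
Every such pair with $t<\Phi(r)$ is attained with $\mathcal X=\mathcal Y$ finite and $\sd$ a metric.
\end{thm}
\begin{proof}
Theorem~\ref{thm:g} and the inequality $I(X;Y)\le H(Y)$ place every pair in this set. Theorem~\ref{thm:g} also supplies the pairs with $t=\Phi(r)$. The remaining pairs are constructed in Appendix~\ref{apx:range}.
\end{proof}

\section{Conditional excess distortion}\label{sec:c}

From here on, $0<\epsilon<1$. Following \cite{kostina}, define
\begin{align}
H^c_X(d,\epsilon)&\triangleq\inf\{H(Y)\colon\Prob{\sd(X,Y)>d\mid X}\le\epsilon\text{ a.s.}\},\\
R^c_X(d,\epsilon)&\triangleq\inf\{I(X;Y)\colon\Prob{\sd(X,Y)>d\mid X}\le\epsilon\text{ a.s.}\},
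\end{align}
where both infima are over kernels $P_{Y|X}$. The role of $-\ln b$ passes to
\begin{equation}
\delta_\epsilon(b)\triangleq\min_{\be\le a\le1}d(a\|b)=d(\max\{\be,b\}\|b),
\end{equation}
which is continuous and nonincreasing on $(0,1]$ and lies between $0$ and $-\ln b$. The role of $N_B$ passes to
\begin{equation}
N_{B,\epsilon}\triangleq U N_B,
\end{equation}
where $U$ is Bernoulli with mean $\be$ and independent of $(B,N_B)$.

\begin{thm}[conditional excess distortion: entropy bound]\label{thm:c}
Every instance with $R=R^c_X(d,\epsilon)<\infty$ satisfies
\begin{equation}
H^c_X(d,\epsilon)\le\min\big\{\Phi(R+h(\epsilon)),\ R+g_\epsilon(R+2)+2h(\epsilon)\big\}.\label{eq:cub}
\end{equation}
\end{thm}

\begin{proof}
Take a feasible kernel with $I=I(X;Y)<\infty$ and output distribution $Q$, and put $B=p_Q(X)$. Lemma~\ref{lem:tools}(a) shows that $B>0$ a.s. Together with Lemma~\ref{lem:tools}(c) for $a\equiv\be$, it gives
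\begin{equation}
\E{\delta_\epsilon(B)}\le I,\qquad H^c_X(d,\epsilon)\le H(N_{B,\epsilon}).\label{eq:cred}
\end{equation}
Next, for $0<b\le1$,
\begin{equation}
0\le\delta_\epsilon(b)+\be\ln b+h(\epsilon)\le b.\label{eq:delta}
\end{equation}
For $b\le\be$ the middle expression equals $\epsilon\ln\frac1{1-b}$, which lies between $0$ and $\frac{\epsilon b}{1-b}\le b$. For $b>\be$ its derivative is $\be/b\in[0,1]$, so both inequalities persist.

Now let $B\in(0,1]$ be any random variable with $\be\,\E{-\ln B}\le v$. By \eqref{eq:harm}, $\E{\eta_{N_{B,\epsilon}}}\le v$ and $\E{\eta_{N_B}}\le v/\be$. Also,
\begin{equation}
H(N_{B,\epsilon})\le H(U,UN_B)=h(\epsilon)+\be H(N_B).\label{eq:split}
\end{equation}
Lemma~\ref{lem:Phi}(a),(b) therefore gives
\begin{equation}
H(N_{B,\epsilon})\le\min\big\{\Phi(v),\ v+g_\epsilon(v+\be e^\gamma)+h(\epsilon)\big\}.\label{eq:two}
\end{equation}
By \eqref{eq:cred} and \eqref{eq:delta}, we may take $v=I+h(\epsilon)$. Gibbs' inequality on two points gives $h(\epsilon)+\be e^\gamma\le\ln(1+e^{e^\gamma})<2$. Letting $I$ approach $R$ proves \eqref{eq:cub}.
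\end{proof}

By \eqref{eq:Phibounds}, $\Phi(R+h(\epsilon))\le R+\ln(1+e^{-\gamma}(R+\ln2))+1+\ln2$, which is strictly less than the right side of \eqref{eq:oldeps}.

Let $\Psi^c(r,\epsilon)$ be the supremum of $H^c_X(d,\epsilon)$ over all instances with $R^c_X(d,\epsilon)\le r$.

\begin{thm}[conditional excess distortion: worst case]\label{thm:cw}
For every $r>0$,
\begin{equation}
\Psi^c(r,\epsilon)=\sup\big\{H(N_{B,\epsilon})\colon B\in(0,1],\ \E{\delta_\epsilon(B)}\le r\big\}.\label{eq:cexact}
\end{equation}
For $r\ge32$,
\begin{equation}
-\frac{17}r-h\Big(\frac{16}r\Big)\le\Psi^c(r,\epsilon)-\big(r+g_\epsilon(r)+2h(\epsilon)\big)\le\frac2r.\label{eq:casym}
\end{equation}
\end{thm}

\begin{proof}
Call the right side of \eqref{eq:cexact} $F(r)$. It is finite by \eqref{eq:delta} and \eqref{eq:two}. It is concave on $[0,\infty)$, because entropy is concave and both the constraint and the distribution of $N_{B,\epsilon}$ are affine in the distribution of $B$. Hence $F$ is continuous at every $r>0$. By \eqref{eq:cred}, $\Psi^c(r,\epsilon)\le F(r')$ for all $r'>r$, and so $\Psi^c(r,\epsilon)\le F(r)$.

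Conversely, let $\E{\delta_\epsilon(B)}\le r$, and let $X$ be the subset source driven by $B$. By \eqref{eq:delta}, $\E{-\ln B}<\infty$. Lemma~\ref{lem:tools}(b) with $a=\max\{\be,p_Q\}$ and Lemma~\ref{lem:subset}(a) with $\varphi=\delta_\epsilon$ give $R^c_X(d,\epsilon)\le r$. For every feasible $Y$ and finite nonempty $\mathcal A$,
\begin{equation}
\Prob{Y\notin\mathcal A}\ge\Prob{Y\in X,\ X\cap\mathcal A=\emptyset}\ge\be\,\Prob{X\cap\mathcal A=\emptyset}=\Prob{N_{B,\epsilon}\ge|\mathcal A|}.
\end{equation}
Lemma~\ref{lem:subset}(b) gives $H^c_X(d,\epsilon)\ge H(N_{B,\epsilon})$, which completes the proof of \eqref{eq:cexact}.

The upper bound in \eqref{eq:casym} follows from Theorem~\ref{thm:c}, since $g_\epsilon(r+2)-g_\epsilon(r)\le2/r$. For the lower bound, take $B=B_\rho$ with $\rho\ge16$. The coin $U$ differs from $1\{N_{B,\epsilon}\ge1\}$ with probability $\be\,\E{B}\le8/\rho\le1/2$, so $H(U|N_{B,\epsilon})\le h(8/\rho)$. The equality in \eqref{eq:split} and Lemma~\ref{lem:Phi} then give
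\begin{align}
H(N_{B_\rho,\epsilon})&\ge h(\epsilon)+\be\,\Phi(\rho)-h(8/\rho)\notag\\
&\ge\be\rho+g_\epsilon(\be\rho)+h(\epsilon)-h(8/\rho).\label{eq:lower}
\end{align}
Choose $\rho$ so that $\be\rho=r+h(\epsilon)-16/r$. Then $\rho\ge r/2\ge16$, and \eqref{eq:delta} gives
\begin{equation}
\E{\delta_\epsilon(B_\rho)}\le\be\rho-h(\epsilon)+8/\rho\le r.
\end{equation}
Finally, $g_\epsilon(\be\rho)\ge g_\epsilon(r)+\ln(1-16/r^2)\ge g_\epsilon(r)-1/r$. Substituting into \eqref{eq:lower} and applying \eqref{eq:cexact} finishes the proof.
\end{proof}

\section{Excess distortion}\label{sec:e}

When violations are counted on average over the source, the quantities to compare are \cite{kostina,kpv}
\begin{align}
H_X(d,\epsilon)&\triangleq\inf\{H(Y)\colon\Prob{\sd(X,Y)>d}\le\epsilon\},\\
R_X(d,\epsilon)&\triangleq\inf\{I(X;Y)\colon\Prob{\sd(X,Y)>d}\le\epsilon\},
\end{align}
again with infima over kernels. The encoder is now free to choose its success profile. We use this freedom to remove one of the two terms $h(\epsilon)$ in \eqref{eq:cub}. The main step is a counterpart of \eqref{eq:harm} for the optimal profile.

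\begin{thm}[excess distortion: entropy bound]\label{thm:e}
Every instance with $R=R_X(d,\epsilon)<\infty$ satisfies
\begin{equation}
H_X(d,\epsilon)\le\min\big\{\Phi(R+h(\epsilon)),\ R+g_\epsilon(R+14)+h(\epsilon)\big\}.\label{eq:eub}
\end{equation}
\end{thm}

\begin{proof}
Take a feasible kernel with $I=I(X;Y)<\infty$ and output distribution $Q$. By continuity, it is enough to prove \eqref{eq:eub} with $I$ in place of $R$. Write $a$ for the success profile evaluated at $X$, and $p=p_Q(X)$. Then $\E a\ge\be$ and $\E{d(a\|p)}\le I$. In particular, $a=p$ a.s.\ on $\{p\in\{0,1\}\}$, and $\Prob{p>0}\ge\be$.

If $\E p\ge\be$, then by Fubini's theorem some $y$ has $\Prob{\sd(X,y)\le d}\ge\be$, so $H_X(d,\epsilon)=0$. We may therefore assume $\E p<\be$.

\emph{Step 1: choosing the profile.} For $u\in[0,1]$, let
\begin{equation}
D\triangleq p+u(1-p),\qquad \alpha\triangleq p/D\ \text{ if }p>0,\qquad\alpha\triangleq0\ \text{ if }p=0.\label{eq:alpha}
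\end{equation}
The mean of $\alpha$ is continuous in $u$. It equals $\Prob{p>0}$ at $u=0$ and $\E p$ at $u=1$. Fix $u\in[0,1)$ with $\E\alpha=\be$. We claim that
\begin{equation}
\E{d(\alpha\|p)}\le I.\label{eq:alphaopt}
\end{equation}
If $u=0$, then $a\le\alpha$ a.s.\ and $\E a\ge\E\alpha$, so $a=\alpha$ a.s. If $u>0$, then $\alpha/p=1/D$ and $(1-\alpha)/(1-p)=u/D$ on $\{0<p<1\}$. Hence, almost surely,
\begin{align}
d(\alpha\|p)&=(1-\alpha)\ln u-\ln D,\label{eq:dalpha}\\
d(a\|p)&=d(\alpha\|p)+d(a\|\alpha)+(a-\alpha)\ln(1/u).\label{eq:pyth}
\end{align}
On $\{p\in\{0,1\}\}$ both identities read $0=0$. Taking expectations in \eqref{eq:pyth} proves \eqref{eq:alphaopt}.

Let $B\in(0,1]$ be distributed as $p$ under the probability measure with density $\alpha/\be$. With the profile $\alpha$, the distribution \eqref{eq:Klaw} is that of $N_{B,\epsilon}$, so Lemma~\ref{lem:tools}(c) gives
\begin{equation}
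H_X(d,\epsilon)\le H(N_{B,\epsilon}).\label{eq:ered}
\end{equation}
Since $\alpha\ln\frac1p\le d(\alpha\|p)+h(\alpha)$ and $\E{h(\alpha)}\le h(\epsilon)$, we have $\be\,\E{-\ln B}\le I+h(\epsilon)$. The first bound in \eqref{eq:eub} now follows from \eqref{eq:two}. If $u=0$, then \eqref{eq:alphaopt} says that $\be\,\E{-\ln B}\le I$, and \eqref{eq:two} gives the second bound too. Assume from now on that $0<u<1$.

\emph{Step 2: two moments of the waiting time.} Put $\theta=1-u$ and
\begin{equation}
c(k)\triangleq\sum_{i\ge1}\min\{i,k\}\frac{\theta^{i+1}}{i(i+1)},\qquad k\in\Nz.\label{eq:c}
\end{equation}
Let $\phi(z)\triangleq\sum_{i\ge1}\frac{z^{i+1}}{i(i+1)}=z+(1-z)\ln(1-z)$. Consider a fixed value $p>0$, and write $t=1-p$, so that $1-\theta t=D$. Then $\E{\min\{i,N_B\}\mid B=p}=\sum_{j=1}^it^j=(t-t^{i+1})/p$, and therefore
\begin{equation}
\E{c(N_B)\mid B=p}=\frac{t\phi(\theta)-\phi(\theta t)}p=\frac{ut\ln u-D\ln D}p=\frac{d(\alpha\|p)}\alpha.
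\end{equation}
The last equality uses \eqref{eq:dalpha} and $1-\alpha=ut/D$. Likewise, $u\,\E{N_B\mid B=p}=ut/p=(1-\alpha)/\alpha$. Averaging over $B$ and using \eqref{eq:alphaopt}, we get
\begin{equation}
\E{c(N_B)}\le I/\be,\qquad u\,\E{N_B}\le\epsilon/\be.\label{eq:moments}
\end{equation}

\emph{Step 3: bounding the entropy.} Appendix~\ref{apx:part} shows that for all $0<u<1$ and $s>0$,
\begin{equation}
\sum_{k\ge0}\exp\big(-(1+s)c(k)-e^2suk\big)\le e^{2s-\gamma}\Big(\frac1s+12\Big).\label{eq:part}
\end{equation}
By \eqref{eq:gibbs}, \eqref{eq:moments} and \eqref{eq:part},
\begin{equation}
H(N_B)\le\frac I{\be}+s\Big(\frac{I+e^2\epsilon}{\be}+2\Big)-\gamma+\ln\Big(\frac1s+12\Big).
\end{equation}
Choose $1/s=(I+e^2\epsilon)/\be+2$. Since $e^2\epsilon+14\be\le14$, this gives $\be H(N_B)\le I+g_\epsilon(I+14)$. The second bound in \eqref{eq:eub} follows from \eqref{eq:ered} and \eqref{eq:split}.
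\end{proof}

Let $\Psi(r,\epsilon)$ be the supremum of $H_X(d,\epsilon)$ over all instances with $R_X(d,\epsilon)\le r$.

\begin{thm}[excess distortion: worst case]\label{thm:ew}
For $r\ge16$,
\begin{equation}
-h\Big(\frac8r\Big)\le\Psi(r,\epsilon)-\big(r+g_\epsilon(r)+h(\epsilon)\big)\le\frac{14}r.
\end{equation}
\end{thm}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:e}. For the lower bound, put $\rho=r/\be$ and let $X'$ be the subset source driven by $B_\rho$. Independently of $X'$, let $X=X'$ with probability $\be$ and $X=\emptyset$ otherwise, with the same distortion measure and threshold. Lemma~\ref{lem:tools}(b) with $a(x)=1\{x\ne\emptyset\}$ and Lemma~\ref{lem:subset}(a) give
\begin{equation}
R_X(d,\epsilon)\le\be\inf_Q\E{-\ln Q(X')}\le r.
\end{equation}
The event $X=\emptyset$ uses up the whole error probability, so a feasible $Y$ lies in $X$ a.s.\ on $\{X\ne\emptyset\}$. Hence, for finite nonempty $\mathcal A$,
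\begin{equation}
\Prob{Y\notin\mathcal A}\ge\be\,\Prob{X'\cap\mathcal A=\emptyset}=\Prob{N_{B_\rho,\epsilon}\ge|\mathcal A|}.
\end{equation}
Lemma~\ref{lem:subset}(b), \eqref{eq:lower} and $\rho\ge r$ complete the proof.
\end{proof}

Theorems~\ref{thm:cw} and \ref{thm:ew} separate the two excess criteria, which \eqref{eq:oldeps} treats alike: $\Psi^c(r,\epsilon)-\Psi(r,\epsilon)\to h(\epsilon)$ as $r\to\infty$. The proof of Theorem~\ref{thm:e} also identifies the best profile for a given $Q$. When $0<u<1$, identity \eqref{eq:pyth} shows that \eqref{eq:alpha} is the a.s.\ unique minimizer of $\E{d(a\|p)}$ subject to $\E a\ge\be$. It multiplies the odds of success by the same factor $1/u$ for every source realization. In general it therefore differs from the threshold profile described at the end of \cite[Sec.~IV]{kostina}; the theorems of \cite{kostina} do not depend on that description.

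\begin{thebibliography}{9}
\bibitem{kostina} V. Kostina, ``Single-shot lossy compression: mutual information bounds,'' arXiv:2602.07280, 2026.
\bibitem{pr} E. C. Posner and E. R. Rodemich, ``Epsilon entropy and data compression,'' \emph{Ann. Math. Statist.}, vol.~42, no.~6, pp.~2079--2125, 1971.
\bibitem{kpv} V. Kostina, Y. Polyanskiy, and S. Verd\'u, ``Variable-length compression allowing errors,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~8, pp.~4316--4330, 2015.
\bibitem{leg} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, pp.~6967--6978, 2018.
\bibitem{fhal} G. Flamich, S. Hill, F. Alajaji, and T. Linder, ``Functional information, optimal channel simulation and lossy source coding,'' arXiv:2611.20279, 2026.
\bibitem{li} C. T. Li, ``The optimal constant for one-shot channel simulation and strong functional representation lemma,'' arXiv:2611.13397, 2026.
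\bibitem{prr} E. C. Posner, E. R. Rodemich, and H. Rumsey, Jr., ``Epsilon entropy of stochastic processes,'' \emph{Ann. Math. Statist.}, vol.~38, no.~4, pp.~1000--1020, 1967.
\bibitem{kingman} J. F. C. Kingman, \emph{Poisson Processes}. Oxford University Press, 1993.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:Phi}}\label{apx:Phi}

Write $Z(s)\triangleq\sum_{k\ge0}e^{-(1+s)\eta_k}$. The standard bounds $\ln k+\gamma\le\eta_k\le\ln(k+1)+\gamma$, together with $\eta_k-\eta_{k-1}=1/k$, give
\begin{equation}
e^{-\gamma}\int_{\eta_k}^{\eta_{k+1}}e^{-sv}\,dv\le e^{-(1+s)\eta_k}\le e^{-\gamma}\int_{\eta_{k-1}}^{\eta_k}e^{-sv}\,dv.\label{eq:tele}
\end{equation}
The left inequality holds for $k\ge0$ and the right one for $k\ge1$. Summing,
\begin{equation}
e^{-\gamma}/s\le Z(s)\le1+e^{-\gamma}/s.\label{eq:Z}
\end{equation}

(a) Since $1\le Z(s)\to1$ as $s\to\infty$, we have $\Phi(0)=0$. For $r>0$, the choice $s=1/r$ gives the upper bound in \eqref{eq:Phibounds}. Minimizing $(1+s)r-\gamma-\ln s$ over $s$ gives the lower bound. As an infimum of affine functions with slopes greater than $1$, $\Phi$ is strictly increasing, concave and upper semicontinuous. Concavity gives continuity on $(0,\infty)$. Monotonicity and upper semicontinuity give continuity at $0$.

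(b) Apply \eqref{eq:gibbs} with $\ell(k)=(1+s)\eta_k$ and minimize over $s$.

(c) The series $Z(s)$ is a Laplace transform that converges for all $s>0$, so it may be differentiated term by term there. By \eqref{eq:Z} and $Z\ge1$, the function $(1+s)r+\ln Z(s)$ tends to infinity at both ends of $(0,\infty)$. Let $s$ be a minimizer, and put
\begin{equation}
q(k)\triangleq e^{-(1+s)\eta_k}/Z(s).
\end{equation}
The derivative vanishes at $s$, which means that $\sum_kq(k)\eta_k=r$. The entropy of $q$ is therefore $(1+s)r+\ln Z(s)=\Phi(r)$.

We now show that $q$ is a mixture of geometric distributions. A Poisson process $\{T_i\}$ with intensity measure $\nu$ satisfies $\E{e^{-\sum_if(T_i)}}=\exp(-\int(1-e^{-f})\,d\nu)$ for every measurable $f\ge0$ \cite[Ch.~3]{kingman}. Take $\nu(dt)=(1+s)\,dt/(1-t)$ on $(0,1)$, and let $T=\prod_iT_i$. The total intensity is infinite, so the process is nonempty and $T<1$ a.s. With $f(t)=-k\ln t$,
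\begin{equation}
\E{T^k}=\exp\Big(-(1+s)\int_0^1\frac{1-t^k}{1-t}\,dt\Big)=e^{-(1+s)\eta_k}.
\end{equation}
Summing over $k\ge0$ gives $\E{1/(1-T)}=Z(s)$. Let $B_r$ be distributed as $1-T$ under the probability measure with density $1/(Z(s)(1-T))$. Then
\begin{equation}
\Prob{N_{B_r}=k}=\E{B_r(1-B_r)^k}=\E{T^k}/Z(s)=q(k).
\end{equation}
Thus $H(N_{B_r})=\Phi(r)$, and $\E{-\ln B_r}=r$ by \eqref{eq:harm}.

The bound $\E{B_r}\le8/r$ is trivial for $r<1$, so let $r\ge1$. Comparing $\Phi(r)\ge(1+s)r-\gamma-\ln s$ with the upper bound in \eqref{eq:Phibounds} gives
\begin{equation}
sr/2\le sr-\ln(sr)\le1+\ln(1+e^\gamma/r)<2.1.
\end{equation}
Hence $\E{B_r}=q(0)=1/Z(s)\le e^\gamma s<8/r$.

\section{Proof of Lemma~\ref{lem:tools}}\label{apx:tools}

(a) Apply data processing to $D(P_{Y|X=x}\|Q)$ with the map $y\mapsto1\{y\in\mathcal B_d(x)\}$, and average over $x$.

(b) Let $P_{Y|X=x}=a(x)Q(\cdot|\mathcal B_d(x))+(1-a(x))Q(\cdot|\mathcal B_d(x)^c)$. Because the expectation is finite, for a.e.\ $x$ no conditioning on a null set receives positive weight. Then $I(X;Y)\le D(P_{Y|X}\|Q|P_X)=\E{d(a(X)\|p_Q(X))}$.

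(c) Draw a codebook $C=(Y_0,Y_1,\dots)$ i.i.d.\ from $Q$, independently of $X$. On input $x$, the encoder tosses a private coin with success probability $a(x)$. If the toss succeeds and some codeword lies in $\mathcal B_d(x)$, it sets $K$ to the index of the first such codeword. Otherwise it sets $K=0$. The output is $Y_K$. Averaged over $C$, the index has distribution \eqref{eq:Klaw}.

By Fubini's theorem, almost every codebook meets $\mathcal B_d(x)$ for $P_X$-a.e.\ $x$ with $p_Q(x)>0$. Such a codebook yields a success profile of at least $a$ a.e. Since $H(Y_K|C)\le H(K|C)\le H(K)$, the codebooks with output entropy at most $H(K)$ form a set of positive probability. Some codebook therefore has both properties. If $a\equiv1$, no coin is needed.

\section{Proof of Lemma~\ref{lem:subset}}\label{apx:subset}

(a) Let $q$ be the distribution of $\min X$, and let $\pi_n$ be uniform on $\{0,\dots,n-1\}$. For $0<\tau\le1/2$, put $Q_n=(1-\tau)\pi_n+\tau q$. Then
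\begin{equation}
\varphi(Q_n(X))\le-\ln\tau-\ln q(\min X).\label{eq:dom}
\end{equation}
The right side has mean $H(N_B)-\ln\tau$, which is finite by \eqref{eq:harm} and Lemma~\ref{lem:Phi}(b). By the strong law of large numbers, $\pi_n(X)\to B$ a.s. The reverse Fatou lemma gives
\begin{equation}
\limsup_{n\to\infty}\E{\varphi(Q_n(X))}\le\E{\varphi((1-\tau)B)}.
\end{equation}
Now let $\tau\to0$, using dominated convergence with the bound $\ln2-\ln B$.

(b) List the values of $Y$ in order of nonincreasing probability, and let $J\in\Nz$ be the position of $Y$ in the list. Apply the hypothesis to the first $k$ values, padded with values of probability zero if necessary. This gives $\Prob{J\ge k}\ge\Prob{K\ge k}$ for all $k\ge1$. The function $\ell(j)=-\ln\Prob{J=j}$ is nondecreasing, so \eqref{eq:gibbs} gives
\begin{equation}
H(Y)=\E{\ell(J)}\ge\E{\ell(K)}\ge H(K).
\end{equation}

\section{Proof of the finite alphabet claim in Theorem~\ref{thm:range}}\label{apx:range}

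Fix $r\le t<\Phi(r)$, which forces $r>0$. Let $\mathcal Y_n=\{0,\dots,n-1\}$, let $\mathcal X_n$ consist of its nonempty subsets, and take $\sd(x,y)=1\{y\notin x\}$ and $d=0$. For a distribution $P$ on $\mathcal X_n$, denote the two minima by $\mathsf R(P)$ and $\mathsf H(P)$. The first is a minimum of $I(X;Y)$ over the compact set of kernels that map every $x$ into $x$. The second is a minimum of $H(\mathsf f(X))$ over finitely many maps. Both are therefore continuous and concave in $P$.

If $\mathsf R(P)\ge r$, let $\tilde P$ be the mixture that gives weight $r/\mathsf R(P)$ to $P$ and the remaining weight to the point mass at the full set $\mathcal Y_n$. The full set contributes $0$ to \eqref{eq:Rplus} for every $Q$. This and the concavity of $\mathsf H$ give
\begin{equation}
\mathsf R(\tilde P)=r,\qquad\mathsf H(\tilde P)\ge r\,\mathsf H(P)/\mathsf R(P).\label{eq:scale}
\end{equation}

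Choose $r'>r$ with $r\Phi(r)/r'>t$, and let $X$ be the subset source driven by $B_{r'}$. Put $X_n=X\cap\mathcal Y_n$ if this set is nonempty, and $X_n=\mathcal Y_n$ otherwise. Let $P_n$ be the distribution of $X_n$. It is invariant under permutations of $\mathcal Y_n$, so $\Prob{X_n\cap\mathcal A=\emptyset}\ge\Prob{\min X_n\ge|\mathcal A|}$ for all finite $\mathcal A\subset\Nz$. Lemma~\ref{lem:subset}(b) gives $\mathsf H(P_n)\ge H(\min X_n)$. Since $\min X_n\to\min X$ a.s., Fatou's lemma yields
\begin{equation}
\liminf_{n\to\infty}\mathsf H(P_n)\ge\Phi(r')>\Phi(r).
\end{equation}
In the notation of Appendix~\ref{apx:subset}, now take $Q_n=(1-\tau)\pi_n+\tau q(\cdot|\mathcal Y_n)$. Then $-\ln Q_n(X_n)$ is bounded by the right side of \eqref{eq:dom}, and $\pi_n(X_n)\to B_{r'}$ a.s. The argument given there shows that $\limsup_n\mathsf R(P_n)\le r'$.

Fix $n\ge e^r$ so large that $\mathsf H(P_n)>\Phi(r)$ and $r\Phi(r)/\mathsf R(P_n)>t$. Then $\mathsf R(P_n)>r$ by Theorem~\ref{thm:g}, and $\mathsf H(\tilde P_n)>t$ by \eqref{eq:scale}. Let $P'$ be a distribution on singletons with entropy $r$. It has $\mathsf R(P')=\mathsf H(P')=r$ and $\tilde P'=P'$. By concavity, $\mathsf R\ge r$ on the segment from $P'$ to $P_n$. Along this segment $\mathsf H(\tilde P)$ varies continuously from $r$ to a value above $t$. Some $\tilde P$ therefore has $\mathsf R(\tilde P)=r$ and $\mathsf H(\tilde P)=t$.

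To obtain a metric instance, let both alphabets be the disjoint union of $\mathcal X_n$ and $\mathcal Y_n$, and keep the source distribution $\tilde P$. Put distance $1$ between $x\in\mathcal X_n$ and $y\in\mathcal Y_n$ when $y\in x$, and distance $2$ between all other distinct points. This is a metric, because all nonzero distances lie in $\{1,2\}$. With threshold $1$, the ball around $x\in\mathcal X_n$ consists of the point $x$ and the elements of $x$. Replacing each output $x\in\mathcal X_n$ by $\min x\in\mathcal Y_n$ preserves feasibility and increases neither entropy nor mutual information. The two minima are thus still $r$ and $t$.

\section{Proof of \eqref{eq:part}}\label{apx:part}

Let $m=\lceil1/u\rceil\ge2$, so that $u(m-1)<1\le um$. Since $\sum_{i\ge1}\frac{\min\{i,k\}}{i(i+1)}=\eta_k$,
\begin{equation}
\Delta_k\triangleq\eta_k-c(k)=\sum_{i\ge1}\min\{i,k\}\frac{1-\theta^{i+1}}{i(i+1)}\ge0.
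\end{equation}
Bound $1-\theta^{i+1}$ by $u(i+1)$ for $i<m$ and by $1$ for $i\ge m$. For $1\le k\le m$ this gives
\begin{equation}
\Delta_k\le u\sum_{i=1}^{m-1}\frac{\min\{i,k\}}i+\frac km.
\end{equation}
In particular, $\Delta_m\le u(m-1)+1\le2$. For $1\le k<m$, the sum is at most $k+k\ln\frac{m-1}k$, so
\begin{equation}
\Delta_k\le uk\,(2-\ln(uk))\le2,
\end{equation}
where the last step uses that $z(2-\ln z)$ increases on $(0,1]$. Since $2-\ln z$ is positive and decreasing on $(0,1]$,
\begin{equation}
\sum_{k=1}^{m-1}\frac{\Delta_k}k\le\int_0^1(2-\ln z)\,dz=3.\label{eq:three}
\end{equation}
We split the sum in \eqref{eq:part} into three ranges.

\begin{itemize}
\item The term $k=0$ equals $1$, which is at most $e^{2s-\gamma}e^\gamma$.

\item For $1\le k<m$, convexity of the exponential on $[0,2]$ gives $e^{\Delta_k}\le1+3.2\Delta_k$. With $e^{-\eta_k}\le e^{-\gamma}/k$, we obtain
\begin{equation}
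e^{-(1+s)c(k)}\le e^{2s}e^{-(1+s)\eta_k}e^{\Delta_k}\le e^{2s}\Big(e^{-(1+s)\eta_k}+3.2\,e^{-\gamma}\frac{\Delta_k}k\Big).
\end{equation}
By \eqref{eq:tele} and \eqref{eq:three}, these terms contribute at most
\begin{equation}
e^{2s-\gamma}\Big(\frac{1-e^{-s\eta_m}}s+9.6\Big).
\end{equation}

\item For $k\ge m$, we have $c(k)\ge c(m)\ge\eta_m-2$ and $e^{-\eta_m}\le e^{-\gamma}u$. Hence $e^{-(1+s)c(k)}\le e^{2s-\gamma}e^2u\,e^{-s\eta_m}$. Since $\sum_{k\ge1}e^{-e^2suk}\le1/(e^2su)$, these terms contribute at most
\begin{equation}
e^{2s-\gamma}\,\frac{e^{-s\eta_m}}s.
\end{equation}
\end{itemize}
Adding the three contributions and using $e^\gamma+9.6<12$ proves \eqref{eq:part}.

\end{document}
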